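# What the Layers of a Deep Belief Network Are For

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deep Belief Networks (DBN) are built greedily out of Restricted Boltzmann Machines (RBM), and their depth is usually justified by compactness of representation. We show that the value of this justification depends on the training criterion. For the likelihood, two hidden layers match any number of layers with only a polylogarithmic increase in size, provided the weights are polynomially bounded. For the variational bound that greedy training optimizes, we prove a depth hierarchy: for every $\ell$, some distributions need polynomially larger networks with $\ell$ layers than with $\ell+1$. This holds at constant error, for arbitrary real weights, and without complexity assumptions. We also prove that growing a single RBM by likelihood-improving hidden units can require exponentially many of them, on a target for which quadratically many suffice.

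## 1 Introduction

The case for deep generative models rests on an analogy with circuits, where removing a level of composition can force a large increase in size. Hinton, Osindero, and Teh (2006) made such models practical by stacking RBMs, each trained to improve a variational lower bound on the log-likelihood. Le Roux and Bengio (2008) then proved that an imperfect RBM can always be improved by one more hidden unit, and that a large enough RBM approximates any distribution. They also found that what greedy training gains from a second layer is limited by the first. They asked why extra layers are needed and whether each one adds power, and they suggested that the answer is a more compact representation.

Much of the later work concerns universality, which takes exponential size at any depth (Sutskever & Hinton, 2008; Le Roux & Bengio, 2010; Montúfar & Ay, 2011). The known lower bounds for particular targets concern one hidden layer. Martens, Chattopadhyay, Pitassi, and Zemel (2013) gave an exponential bound for RBMs with restricted weights. Reinhart and De les Coves (2026) separated RBMs from deep Boltzmann machines under a complexity assumption. Tomar (2026) obtained exponential bounds for linear combinations of arbitrary threshold gates. A hierarchy over all depths has been expected for deep generative models (Martens & Medabalimi, 2014), but we know of none for DBNs at constant error. The limits of greedy and variational training have been studied by Theis, Gerwinn, Sinz, and Bethge (2011), Arnold and Ollivier (2012), and Cremer, Li, and Duvenaud (2018). Pareek and Risteski (2022) showed, under a cryptographic assumption, that an encoder may have to be much larger than its generator.

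In this paper we first show that adding improving hidden units one at a time can be exponentially wasteful. We then turn to layers. Beyond the second they do almost nothing for the likelihood, whereas each of them can save a polynomial factor for the variational bound. The savings we prove for layers are polynomial, not exponential. We show that the question of larger savings is equivalent, up to two layers, to the corresponding question for energies computed by threshold circuits.

### 1.1 Background on RBMs

Write $\mathrm{sigm}(z)=1/(1+e^{-z})$ and $\mathrm{sp}(z)=\log(1+e^z)$. An RBM with $m$ hidden units defines on $v\in\{0,1\}^n$ the distribution

$$\log p(v)=b\cdot v+\sum_{j=1}^m \mathrm{sp}(w_j\cdot v+c_j)-\log Z.$$

The data distribution is denoted $p_0$. A **threshold function** is $\mathbf 1[z\ge0]$ with $z$ affine. On $n$ binary inputs, it can always be written with integer coefficients of magnitude $2^{O(n\log n)}$ (Muroga, Toda, & Takasu, 1961). We will use the following standard fact several times.

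**Lemma 1.1.** *Let $\pi$ be the distribution of an RBM and $\Psi$ a quadratic polynomial. The distribution proportional to $\pi e^{\Psi}$ is that of an RBM with one more hidden unit, having two weights, for each product term of $\Psi$.*

*Proof.* On $\{0,1\}^2$, the functions $\mathrm{sp}(ax+ay-a)$ and $\mathrm{sp}(ax-ay)$ equal $Jxy$ and $-Jxy$ up to affine terms, where $J=\mathrm{sp}(a)+\mathrm{sp}(-a)-2\log2$ ranges over $[0,\infty)$. The visible biases absorb the affine terms. □

## 2 Greedy Growth Can Waste Exponentially Many Units

Theorem 2.3 of Le Roux and Bengio (2008) suggests a way of building an RBM: keep the existing units fixed and append one that improves the fit. Say that an RBM is **grown** for $p_0$ if it is obtained from the uniform distribution by appending hidden units, none of which increases $KL(p_0\|p)$. The new weights may be any real numbers, and they may be chosen with later steps in mind.

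**Theorem 2.1.** *Let $c=1/400$. For every sufficiently large $n$ divisible by 4, there is a distribution $p_0$ on $\{0,1\}^n$ such that:*

*(a) RBMs with $n^2$ hidden units make $KL(p_0\|p)$ arbitrarily small;*

*(b) every RBM grown for $p_0$ with at most $2^{cn}$ hidden units has $KL(p_0\|p)\ge cn$;*

*(c) so does every RBM with at most $2^{cn}$ hidden units whose parameters have magnitude at most $2^{cn}$.*

*Proof sketch.* The target is uniform on the zeros of a quadratic form with large integer coefficients. An RBM can penalize the square of this form, using large terms that cancel on the zeros. A single threshold function cannot distinguish the zeros from the exponentially larger set on which the form is merely small, so large terms are necessary. Finally, a unit that does not hurt the likelihood when it is added cannot be large. □

Proof in appendix.

Part (c) shows that a lower bound under a restriction on the weights need not reflect a lack of depth, since here the hard target is itself a limit of small RBMs. The use of indistinguishable level sets goes back to Goldmann, Håstad, and Razborov (1992) and, with random coefficients, to Sherstov (2013).

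## 3 What Is Gained by Adding Layers

### 3.1 Background on DBNs and the Variational Bound

A DBN with $\ell$ hidden layers has binary layers $v=h^0,h^1,\dots,h^\ell$ and one RBM between each consecutive pair. The $k$-th RBM has factorial conditionals $Q_k(h^k|h^{k-1})$, with logits $W^kh^{k-1}+c^k$, and $P_k(h^{k-1}|h^k)$, with logits $(W^k)^Th^k+b^k$. Let $\pi$ be the marginal of the top RBM on $h^{\ell-1}$, and let $h=(h^1,\dots,h^{\ell-1})$. Then

$$p(v,h)=\pi(h^{\ell-1})\prod_{k<\ell}P_k(h^{k-1}|h^k),\qquad Q(h|v)=\prod_{k<\ell}Q_k(h^k|h^{k-1}).$$

Fitting the top RBM to the output of the frozen layers below it amounts to maximizing the data average of the **variational bound**

$$B(v)=\sum_h Q(h|v)\log\frac{p(v,h)}{Q(h|v)}\ \le\ \log p(v).\tag{1}$$

The **size** of a DBN is its number of units, visible ones included, plus its number of nonzero weights. We compare

$$L_\ell(p_0,s)=\inf KL(p_0\|p),\qquad G_\ell(p_0,s)=\inf E_{p_0}[\log p_0(v)-B(v)],$$

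where both infima are over DBNs with at most $\ell$ hidden layers and size at most $s$. Thus $0\le L_\ell\le G_\ell$. We call $E_{p_0}[\log p_0-B]$ the **variational error** of a DBN.

### 3.2 Two Layers Are Enough for the Likelihood

**Theorem 3.1.** *Let $p$ be the distribution of a DBN of any depth and of size $s$, with parameters of magnitude at most $M\ge2$, and let $0<\varepsilon\le1/2$. There is a DBN with two hidden layers and size $s\,(\log(Ms/\varepsilon))^{O(1)}$ whose distribution satisfies*

$$\log p'(v)\ge\log p(v)-\varepsilon\quad\text{for every }v.$$

*Without any bound on the parameters, size $(s/\varepsilon)^{O(1)}$ suffices.*

Proof in appendix.

The reason is that the undirected top can check all the steps of a computation at once. This idea is not new (Long & Servedio, 2010; Gao & Duan, 2017; Reinhart & De les Coves, 2026). We need its nearly linear form for comparison with what follows.

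### 3.3 Every Layer Counts for the Variational Bound

The bound (1) is an average over exponentially many configurations, with real-valued probabilities. This makes lower bounds delicate: networks that transmit real-valued sigmoids compute parity with linear size at depth three (Li, Reichman, Williams, & Wu, 2026). Our first lemma removes the average at no cost in size or accuracy.

Given a real number $\tau_{k,i}$ for each unit of $h$, define a threshold circuit $h_\tau(v)$ of depth $\ell-1$ by

$$h^k_i=\mathbf 1\big[(W^kh^{k-1}+c^k)_i\ge\tau_{k,i}\big].$$

Let $F_\tau(v)=\log p(v,h_\tau(v))-\log Q(h_\tau(v)|v)$, and let $p_\tau=e^{F_\tau}/Z_\tau$ be the associated distribution.

**Lemma 3.2.** *For every DBN and every $p_0$, there is a $\tau$ such that $KL(p_0\|p_\tau)$ is at most the variational error.*

*Proof.* Draw the $\tau_{k,i}$ independently, with distribution function sigm. For each fixed $v$, the vector $h_\tau(v)$ then has law $Q(\cdot|v)$. Hence $E_\tau F_\tau(v)=B(v)$ and $E_\tau Z_\tau=\sum_{v,h}p(v,h)=1$. By Jensen's inequality,

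$$E_\tau KL(p_0\|p_\tau)=E_{p_0}[\log p_0-B]+E_\tau\log Z_\tau\le E_{p_0}[\log p_0-B].\qquad\square$$

The second lemma goes in the opposite direction.

**Lemma 3.3.** *Consider a threshold circuit of depth $\ell-1$ whose gates may read all earlier values. Let $x(v)\in\{0,1\}^N$ list its inputs and its gates. Let $\Psi$ be a quadratic polynomial on $\{0,1\}^N$ and $\pi\propto e^\Psi$. There is a sequence of DBNs with $\ell$ hidden layers for which $B(v)\to\log\pi(x(v))$ for every $v$. Their size is at most a constant times the sum of $\ell N$, the number of wires, and the number of terms of $\Psi$.*

Proof in appendix.

We apply these lemmas to parity, the example with which Le Roux and Bengio motivate depth. Let $e_n$ be uniform on the vectors of $\{0,1\}^n$ with an even number of ones. The uniform model, which has learned nothing, has error $\log2$.

**Theorem 3.4.** *Fix $\ell$ and let $\delta_\ell=9^{-\ell}/4$.*

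*(a) $G_\ell(e_n,n^{1+\delta_\ell})\to\log 2$ as $n\to\infty$.*

*(b) If $\ell\ge2$, then $G_\ell(e_n,C_\ell\, n^{1+3/(\ell-1)})=0$ for a constant $C_\ell$.*

*(c) $L_2(e_n,Cn)=0$ for an absolute constant $C$.*

*Proof sketch of (a).* We fix most of the inputs at random, in $\ell$ rounds. Each of the first $\ell-1$ rounds reduces one layer of $h_\tau$ to functions of single variables. The last round makes $F_\tau$ close to a polynomial of logarithmic degree, and such a polynomial cannot detect parity. □

Proof in appendix.

The rounds follow the method of Impagliazzo, Paturi, and Saks (1997) and of Chen, Santhanam, and Srinivasan (2018) for threshold circuits. Taylor expansion of smooth units after a restriction is also used by Li et al. (2026). Part (b) uses the usual tree of counters (Paturi & Saks, 1994). The proof of (a) does not use the fact that $P_k$ and $Q_k$ share their weights, so it also covers separate recognition weights, provided they are counted in the size.

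Our main theorem separates every pair of consecutive depths.

**Theorem 3.5.** *For every $\ell\ge1$ there are $\delta>0$, sizes $s_m\to\infty$ and distributions $q_m$ such that*

$$G_{\ell+1}(q_m,s_m)\to0\qquad\text{and}\qquad G_\ell(q_m,s_m^{1+\delta})\ge\delta\quad\text{for all }m.$$

*Proof.* Suppose that this fails for some $\ell$. Applying the failure to subsequences and to arbitrarily small $\delta$, we get, for all $\gamma>0$, all $s_m\to\infty$ and all $q_m$,

$$G_{\ell+1}(q_m,s_m)\to0\ \Longrightarrow\ G_\ell(q_m,s_m^{1+\gamma})\to0.\tag{2}$$

We show that one layer can then be removed from any deeper network. Take a DBN with $k\ge\ell+1$ hidden layers and put $j=k-\ell-1$. Let $q$ be the law of $h^j$ when $v\sim p_0$ is passed through $Q_1,\dots,Q_j$. The layers from $h^j$ upwards form a DBN with $\ell+1$ hidden layers, whose bound we denote $B'$. By (1),

$$E_{p_0}[\log p_0-B]=KL\Big(p_0\prod_{i\le j}Q_i\ \Big\|\ q\prod_{i\le j}P_i\Big)+E_q[\log q-B'].\tag{3}$$

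Both terms are nonnegative, and neither $q$ nor the first term depends on the upper network. If the left side tends to 0 along a sequence of networks of size at most $s_m$, so does each term. By (2), we may replace the upper networks by networks with at most $\ell$ hidden layers and size at most $s_m^{1+\gamma}$, and the second term still tends to 0. Networks that already have fewer than $k$ layers are left alone. Since $s_m+s_m^{1+\gamma}\le s_m^{1+2\gamma}$ eventually,

$$G_k(q_m,s_m)\to0\ \Longrightarrow\ G_{k-1}(q_m,s_m^{1+2\gamma})\to0.\tag{4}$$

Choose $k>\ell$ with $3/(k-1)<\delta_\ell/2$. By theorem 3.4(b), $G_k(e_n,n^{1+\delta_\ell/2})=0$ for large $n$. Choose $\gamma>0$ with $(1+\delta_\ell/2)(1+2\gamma)^{k-\ell}\le1+\delta_\ell$. Applying (4) $k-\ell$ times gives $G_\ell(e_n,n^{1+\delta_\ell})\to0$, which contradicts theorem 3.4(a). □

Parity shows what the layers are doing. A network of linear size with two hidden layers generates it, by guessing the intermediate parities and checking them in its top RBM. The variational bound gives no credit for this unless those hidden values can be computed from $v$ in one upward pass, and it is this pass that needs the depth.

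### 3.4 Open Questions on the Size of the Savings

Could a layer save more than a polynomial factor? Let $T_\ell(p_0,s)$ be the infimum of $KL(p_0\|e^F/Z)$ over real linear combinations $F$ of the inputs and gates of a threshold circuit with depth at most $\ell$ and at most $s$ inputs, gates and wires.

**Proposition 3.6.** *For every $\ell$ there is a $C$ such that, for all $p_0$, $s\ge2$ and $0<\varepsilon\le1/2$,*

$$T_\ell\big(p_0,(s/\varepsilon)^C\big)\le G_\ell(p_0,s)+\varepsilon,\qquad G_{\ell+2}(p_0,s^C)\le T_\ell(p_0,s).$$

Proof in appendix.

Up to polynomial factors and two layers, depth is therefore worth the same to the variational bound as to an energy computed by a threshold circuit. The lower bounds cited above for threshold circuits of large constant depth have the same form as theorem 3.4(a). Two further questions remain:

- The distributions in theorem 3.5 are obtained indirectly. Are there explicit ones for each $\ell$?
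- The likelihood of a greedily trained network can exceed its bound. Does it obey a hierarchy as well?

## 4 Conclusions

We have shown that the belief that deeper DBNs are more compact holds at every depth for the criterion with which they are trained. For their likelihood, with weights of reasonable magnitude, layers beyond the second save at most a polylogarithmic factor. The extra layers serve to make inference by an upward pass accurate, and parity exhibits the difference between the two criteria without any assumption.

Greediness also has a price within one layer. An RBM can always be improved by one more unit, yet every sequence of such improvements may have to be exponentially long to approach a model that is small when its units are chosen together.

## 5 Appendix

### 5.1 Proof of theorem 2.1

Let $n=4k$ and recode $v$ as a pair $x,y\in\{\pm1\}^{2k}$. Put $z_j=x_jy_j$ and $R=\lfloor2^{k/20}\rfloor$. We will choose $a_1,\dots,a_k\in\{1,\dots,R\}$ and set $a_{k+j}=a_j$. The target $p_0$ is uniform on the nonempty set $S=\{v:a\cdot z=0\}$.

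**A small RBM.** Up to a constant, $-\Lambda(a\cdot z)^2$ is a positive combination of the functions $\mathbf 1[z_iz_j=-1]$ with $i<j$. Each of these is a sum of 8 indicators of patterns on four bits, which makes at most $n^2$ indicators. If $d(v)$ counts the disagreements with a pattern, then $\mathrm{sp}(\lambda-Kd(v))$ tends to $\mathrm{sp}(\lambda)$ times its indicator as $K\to\infty$, and $\mathrm{sp}(\lambda)$ can be any positive number. Letting $K\to\infty$ and then $\Lambda\to\infty$ proves (a).

**Choice of the coefficients.** For $J\subseteq\{1,\dots,2k\}$, integer $t$ and uniform $z$, let

$$N_J(t)=E\Big[\mathbf 1[a\cdot z=t]\prod_{j\in J}z_j\Big]=\int_0^1e^{-2\pi i\theta t}\prod_{j\notin J}\cos(2\pi\theta a_j)\prod_{j\in J}i\sin(2\pi\theta a_j)\,d\theta.$$

Since $\max(\cos^2u,\sin^2u)=(1+|\cos2u|)/2$, the integrand has modulus at most

$$\psi(\theta)=\prod_{j\le k}\frac{1+|\cos4\pi\theta a_j|}{2}.$$

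Let $\|\cdot\|$ be the distance to the nearest integer, and draw $a_1,\dots,a_k$ independently and uniformly. If $\|4\theta\|\ge1/R$, summing a geometric series gives $|E\cos8\pi\theta a_j|\le1/(2R\|4\theta\|)\le1/2$. Hence $E|\cos4\pi\theta a_j|\le\sqrt3/2$ by Cauchy–Schwarz, and

$$E\psi(\theta)\le\big((2+\sqrt3)/4\big)^k\le2^{-k/10}\le R^{-2}.$$

Fix coefficients for which the integral of $\psi$ over these $\theta$ is at most $R^{-2}$. The remaining $\theta$ have measure $2/R$. For them $|e^{-2\pi i\theta t}-1|\le\pi t/(2R)$ whenever $t$ is a positive multiple of 4. For such $t$ and all $J$,

$$|N_J(t)-N_J(0)|\le(\pi t+2)/R^2\le4t/R^2.\tag{5}$$

Moreover $N_\emptyset(0)\ge1/(2kR)$. Indeed, it is the probability that two independent copies of $\sum_{j\le k}a_jz_j$ agree, and this sum takes at most $kR+1$ values.

**A larger set that looks like $S$.** Let $L=\lfloor\sqrt R\rfloor$, and let $q$ be uniform on $S'=\{v:a\cdot z\in\{0,4,\dots,4(L-1)\}\}$. Consider $f=e^{i(\alpha\cdot x+\beta\cdot y)}$ with $\alpha,\beta$ real. For uniform $v$, its conditional mean given $z$ is

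$$\prod_j(\cos\alpha_j\cos\beta_j-z_j\sin\alpha_j\sin\beta_j),$$

a polynomial whose coefficients have absolute sum at most 1. Averaging (5) over the $L$ values of $t$ gives

$$\Big|\frac{|S'|}{L|S|}E_qf-E_{p_0}f\Big|\le\frac{32k}{\sqrt R}.$$

The case $f=1$ shows that $|S'|/(L|S|)$ is within $32k/\sqrt R$ of 1. Therefore $|S'|\ge L|S|/2$ for large $n$, and $|E_qf-E_{p_0}f|\le64k/\sqrt R$.

A threshold function tests whether an integer affine form lies in an interval modulo some $D=2^{O(n\log n)}$. The Fourier coefficients of an interval modulo $D$ have absolute sum $O(\log D)$. So for large $n$, the means of any threshold function under $q$ and $p_0$ differ by at most $\eta=n^32^{-n/160}$.

Suppose that $\log p$ is a constant plus a sum of monotone functions $g_j$ of affine forms, and let $A=\sum_j(\max g_j-\min g_j)$, the extrema being over the cube. Each $\mathbf 1[g_j\ge u]$ is a threshold function. Integrating over $u$ and then using $KL(q\|p)\ge0$, we get

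$$E_{p_0}\log p\le E_q\log p+A\eta\le-\log|S'|+A\eta.$$

Hence

$$KL(p_0\|p)\ge\log(L/2)-A\eta=\frac{n\log2}{160}-O(1)-A\eta.\tag{6}$$

In case (c), $A\le2n\,2^{n/200}$. So $A\eta\to0$, and (6) proves the claim.

**Grown units are bounded.** Let $p^{(0)},\dots,p^{(m)}$ be the successive distributions of a grown RBM. Write

$$g_j=\log p^{(j)}-\log p^{(j-1)}=\mathrm{sp}(u_j)-\lambda_j,$$

with $u_j$ affine and $\lambda_j$ constant. We claim that $g_j\ge-n^3$ on the whole cube.

Every $-\log p^{(j)}$ is nonnegative and has $p_0$-mean at most $n\log2<n$. By Markov's inequality, $|g_j|\le8n^2$ outside an event of $p_0$-probability at most $1/(4n)$. If $\lambda_j\le8n^2+1$, the claim follows from $\mathrm{sp}\ge0$. Otherwise, outside that event we have $\mathrm{sp}(u_j)\ge1$, hence $u_j\ge0$, hence $|u_j-\lambda_j|\le8n^2+1$.

The set $S$ is invariant under negating a pair $(x_i,y_i)$ and under negating all of $y$. The $n$ coordinates are therefore centred and orthonormal under $p_0$. Consequently $V=E_{p_0}(u_j-\lambda_j)^2$ is the sum of the squares of the $n+1$ coefficients of $u_j-\lambda_j$, and $(u_j-\lambda_j)^2\le(n+1)V$ everywhere. It follows that

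$$V\le(8n^2+1)^2+\frac{n+1}{4n}V,$$

so $V\le2(8n^2+1)^2$. For large $n$ we get $g_j\ge u_j-\lambda_j\ge-\sqrt{(n+1)V}\ge-n^3$, as claimed.

Summing the claim gives $\log p^{(j-1)}\ge-jn^3$ everywhere. Since $\log p^{(j)}\le0$, this implies $g_j\le jn^3$. Thus $A\le2m^2n^3\le2n^32^{n/200}$, and (6) proves (b). □

### 5.2 Proof of theorem 3.1

Let $\eta=\varepsilon/(8s)$. Consider a unit below the top RBM, which equals 1 with probability $q=\mathrm{sigm}(z)$ given its parents. We compute from the parents, by a Boolean circuit, a dyadic number $q'$ of $O(\log(1/\eta))$ bits within $\eta$ of $(1-2\eta)q+\eta$. Then

$$q'\ge(1-2\eta)q,\qquad1-q'\ge(1-2\eta)(1-q).\tag{7}$$

For bounded parameters, it suffices to round them to $O(\log(Ms/\varepsilon))$ bits, add them, and evaluate the sigmoid. This takes $(\log(Ms/\varepsilon))^{O(1)}$ gates per weight and per unit. For arbitrary parameters, $q$ is determined to within $\eta/2$ by $O(1/\eta)$ threshold functions of the parents. Each of them has a Boolean circuit of size $s^{O(1)}$, by the bound on integer coefficients in section 1.1.

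Sample each unit by comparing $q'$ with fresh uniform bits. This gives a circuit of binary AND gates and NOT gates, with inputs $x=h^{\ell-1}$ and random bits $r$. If $x\sim\pi$, then by (7) its output has a law $p''\ge(1-2\eta)^sp>e^{-\varepsilon}p$.

The first hidden layer of the new DBN consists of $x$, $r$ and one unit for each gate. Let $\Phi$ be the sum of $ab-2(a+b)g+3g$ over the gates $g=a\wedge b$, and of $(a+g-1)^2$ over the gates $g=\neg a$. Each term is nonnegative and vanishes exactly when its gate is correct. By lemma 1.1, $\pi(x)e^{-\Lambda\Phi}$ defines an RBM of the required size, which we use as the top. Give each visible unit the logit $\Lambda(g-1/2)$, where $g$ is the corresponding output gate. As $\Lambda\to\infty$, the visible law tends to $p''$. The inequality $p''>e^{-\varepsilon}p$ is strict, so a finite $\Lambda$ suffices. □

### 5.3 Proof of lemma 3.3

Let $x^k(v)$ list the inputs and the gates of depth at most $k$. For $k<\ell$, layer $k$ has one unit for each coordinate of $x^k$. Join each unit of layer $k-1$ to its copy in layer $k$ with weight $K^2$, and give both the bias $-K^2/2$ in the $k$-th RBM. Write each new gate as $\mathbf 1[z\ge0]$ with $z$ integer-valued, and give it the logit $K(z+1/2)$. The top RBM is $\pi$, by lemma 1.1.

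Fix the circuit and let $K\to\infty$. Under $Q$, the layers equal the $x^k(v)$ except with probability $O(e^{-K/2})$. Every logarithm in (1) is $O(K^2)$, so the exceptions contribute $o(1)$. On the correct configuration, the downward logit of a coordinate $x_i$ is $K^2(x_i-1/2)+O(K)$, so every $P_k$ tends to 1, as does every $Q_k$. Hence $B(v)\to\log\pi(x(v))$. □

### 5.4 Proof of theorem 3.4(a)

We code the inputs as $\pm1$. A **$\kappa$-restriction** keeps each variable free independently with probability $\kappa$, and fixes the others uniformly at random. Let $R$ be the free set and $t=\kappa^{-1/16}$.

Consider an affine form $z=\theta+\sum_ia_ix_i$. Its **head** $H$ indexes its $\lceil\kappa^{-1/2}\rceil$ nonzero coefficients of largest magnitude, or all its nonzero coefficients if there are fewer. After the restriction, write

$$z=z_0+\Delta,\qquad\Delta=\sum_{i\in R\setminus H}a_ix_i,\qquad\rho^2=\sum_{i\in R\setminus H}a_i^2.$$

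The only free variables in $z_0$ are those of $R\cap H$. Call $z$ **tame** if $|R\cap H|\le1$ and $|z_0|\ge t\rho$ for every value of those variables.

**Lemma 5.1.** *For every affine form and every $i$, $\Pr[z\text{ is not tame}\mid i\in R]\le C_0\kappa^{1/8}$, where $C_0$ is an absolute constant.*

*Proof.* All probabilities are conditional on $i\in R$. We have $|R\cap H|\ge2$ with probability at most $\kappa|H|\le2\kappa^{1/2}$. If all coefficients outside $H$ vanish, we are done. Otherwise let $a>0$ be their largest magnitude, let $\sigma^2$ be the sum of their squares, and put $r=\max(a,\kappa^{1/4}\sigma)$.

For uniform $y$, the value $z(y)$ falls in any given interval of length $r$ with probability $O(\kappa^{1/4})$. There are two cases.

- If $r=a$, apply to the head the inequality of Erdős (1945): a sum of $m$ independently signed terms of magnitude at least $a$ lies in an open interval of length $2a$ with probability at most $m^{-1/2}$.
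- If $r=\kappa^{1/4}\sigma$, apply the Berry–Esseen theorem to the other variables. It gives the bound $O((r+a)/\sigma)$.

Take the fixed values from a uniform vector $y$ independent of $R$. Let $y'$ be $y$ with the coordinates in $R\cap H$ negated, so that $y'$ is also uniform. With probability $1-O(t^2\kappa^{1/4})$, both $|z(y)|$ and $|z(y')|$ are at least $2t^2r$. Also

$$E\Delta(y)^2=E\rho^2\le a^2+\kappa\sigma^2\le2r^2,$$

so $|\Delta(y)|\le tr$ and $\rho\le tr$ with probability at least $1-4/t^2$. When $|R\cap H|\le1$, the values of $z_0$ are $z(y)-\Delta(y)$ and $z(y')-\Delta(y)$. On the events above, both have magnitude at least $t^2r\ge t\rho$. Finally, $t^2\kappa^{1/4}=t^{-2}=\kappa^{1/8}$. □

**Lemma 5.2.** *Let $z$ be tame and $d\ge1$. Outside a fraction $2e^{-t^2/32}$ of the assignments to $R$, we have $\mathbf 1[z\ge0]=\mathbf 1[z_0\ge0]$, and $\mathrm{sp}(z)$ is within $3\cdot2^{-d}$ of a fixed polynomial of degree at most $d+1$.*

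*Proof.* By Hoeffding's inequality, $|\Delta|\le t\rho/4\le|z_0|/4$ outside such a fraction. This gives the first claim.

For the second, fix the value of $z_0$. If $z_0=0$ then $\Delta=0$. Otherwise, since $\mathrm{sp}(z)=z+\mathrm{sp}(-z)$, we may assume $z_0<0$. On the complex disc $|\zeta-z_0|\le|z_0|/2$ we have $\mathrm{Re}\,\zeta<0$ and $\mathrm{Re}\,\zeta\le-|\mathrm{Im}\,\zeta|$. If $|\mathrm{Im}\,\zeta|\le\pi/2$ then $\mathrm{Re}\,e^\zeta\ge0$, and otherwise $|e^\zeta|<1/2$. Thus $1+e^\zeta$ has positive real part and modulus in $[1/2,2]$. Its logarithm is analytic on the disc, with modulus at most 3. By Cauchy's estimate, the Taylor polynomial of degree $d$ in $\Delta$ has error at most $3\sum_{j>d}2^{-j}=3\cdot2^{-d}$. Its coefficients depend, through $z_0$, on at most one variable, which adds at most one to the degree. □

**The function to be simplified.** Put $\delta=\delta_\ell$, and take a DBN with at most $\ell$ hidden layers and size $s\le n^{1+\delta}$. Choose $\tau$ by lemma 3.2 and let $F=\log(2^np_\tau)$. Writing $E$ for the uniform average, we have $Ee^F=1$, and the variational error is at least $\log2-E_{e_n}F$. We must show that $E_{e_n}F\le o(1)$. All estimates below are uniform over the networks.

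A unit with state $h\in\{0,1\}$ and logit $z$ has log-probability $hz-\mathrm{sp}(z)$. Hence $F$ is a quadratic polynomial in the inputs and the gates of $h_\tau$, plus at most $2s$ terms $\pm\mathrm{sp}(z)$ with $z$ affine in those inputs and gates. Each weight occurs in at most one gate and in at most two such terms, so the total fan-in is at most $3s$.

**The rounds.** Define

$$N_0=n,\qquad\kappa_j=(N_{j-1}/n^{1+2\delta})^8,\qquad N_j=\kappa_jN_{j-1}/4.$$

Then $N_j=\Theta(n^{1-2\delta(9^j-1)})$, so $N_\ell\ge\sqrt n$ for large $n$. In every round $t\ge n^\delta$.

Round $j<\ell$ treats the affine forms of the gates in layer $j$, if there are any. Round $\ell$ treats the forms of all the sp terms. At the start of a round, each input and each previously treated gate has a **proxy**, which is a function of at most one free variable. An input is its own proxy. A round has three steps.

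1. Substitute the proxies into the forms to be treated. These become affine in the free variables, with at most $3s$ nonzero coefficients in total.
2. Apply a $\kappa_j$-restriction. Then fix, uniformly at random, every remaining variable that occurs in a form that is not tame. Those forms become constant.
3. Give each treated gate the proxy $\mathbf 1[z_0\ge0]$ if its form is tame, and its constant value otherwise. In round $\ell$, replace each sp term by the polynomial of lemma 5.2 with $d=\lceil4\log_2n\rceil$, or by its constant value.

By lemma 5.1, the expected number of additional variables fixed in step 2 is at most

$$3s\,C_0\kappa_j^{9/8}\le3C_0n^{-\delta}\kappa_jN_{j-1}.$$

Suppose that at least $N_{j-1}$ variables were free. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$ the restriction keeps at least $2N_j$ of them and at most $N_j$ more are fixed. So with probability $1-o(1)$, at least $\sqrt n$ variables are free at the end.

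Substituting the proxies and polynomials in $F$ yields a polynomial $P$ of degree $O(\log n)$ on the final subcube. Fill in the free variables uniformly. The resulting point $x$ is uniform on the cube. Conditionally on the history up to any one of the $\kappa_j$-restrictions, it is also uniform on the variables which that restriction left free. By lemma 5.2 and a union bound, $x$ is exceptional for some tame form with probability at most $6s\exp(-n^{2\delta}/32)=o(1)$. If it is not, induction on the layers shows that every gate equals its proxy at $x$, and

$$|F(x)-P(x)|\le6s\,2^{-d}=o(1).\tag{8}$$

**Parity is not detected.** Let $\chi$ equal $1$ on even vectors and $-1$ on odd ones. Aspnes, Beigel, Furst, and Rudich (1994) proved that the sign of a polynomial of degree $D$ in $N$ variables differs from parity on at least $\sum_{i\le(N-D-1)/2}\binom Ni$ points. Applied to the polynomial and to its negative, this bounds their correlation with parity by $O((D+1)/\sqrt N)$. So on a final subcube with at least $\sqrt n$ free variables, the mean of $\chi\,\mathbf 1[P\ge u]$ is $o(1)$, uniformly in $u$.

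Fix $T>0$ and let

$$\phi(z)=\max(-T,\min(T,z))=-T+\int_{-T}^T\mathbf 1[z\ge u]\,du.$$

On those subcubes, $\chi\phi(P)$ has mean $o(1)$. Since $\phi$ is bounded and 1-Lipschitz, (8) gives $E[\chi\phi(F)]=o(1)$. Now $e_n$ has density $1+\chi\le2$ with respect to the uniform distribution, and $F\le\phi(F)+e^{F-T}$. Therefore

$$E_{e_n}F\le E\phi(F)+2e^{-T}+o(1).$$

By Jensen's inequality, $E\phi(F)\le\log Ee^{\phi(F)}\le\log(1+e^{-T})$. Hence $E_{e_n}F\le3e^{-T}+o(1)$, and $T$ is arbitrary. This proves that the variational error is at least $\log2-o(1)$. The uniform model attains $\log2$. □

### 5.5 Proof of theorem 3.4(b) and (c)

For an integer affine form $y$ with values in $\{0,\dots,b\}$, its **ladder** consists of the gates $g_j=\mathbf 1[y\ge j]$, $1\le j\le b$. On binary vectors, the quadratic penalty

$$\Big(y-\sum_jg_j\Big)^2+\sum_{j<b}g_{j+1}(1-g_j)\tag{9}$$

is nonnegative, and it vanishes exactly when all the $g_j$ are correct. The parity of $y$ is then the linear form $\sum_j(-1)^{j-1}g_j$.

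For (b), let $b=\lceil n^{1/(\ell-1)}\rceil$. Split the inputs into $\lceil n/b\rceil$ groups of at most $b$, and build the ladder of the sum of each group. Repeat with the resulting parities in place of the inputs. After $\ell-1$ levels a single parity remains. There are $O(\ell n/b)$ ladders. Each involves $O(b^2)$ coordinates, and so has $O(b^4)$ wires and penalty terms.

Let $\Phi$ be the sum of the penalties (9) and of the square of the final parity. By induction on the levels, its zeros are exactly the vectors $x(v)$ with $v$ even. Apply lemma 3.3 with $\Psi=-\Lambda\Phi$. The size is $O(nb^3)$ for fixed $\ell$, and $\pi(x(v))\to2^{1-n}$ for even $v$ as $\Lambda\to\infty$. This proves (b).

For (c), take a first hidden layer of bits $x_1,\dots,x_n$, $a_1,\dots,a_n$ and $y_1,\dots,y_{n-1}$, and set $y_0=y_n=0$. The polynomial

$$\Phi=\sum_{i=1}^n(y_{i-1}+x_i-y_i-2a_i)^2$$

has one zero for each even $x$ and none for odd $x$. Use the top RBM proportional to $e^{-\Lambda\Phi}$, give $v_i$ the logit $\Lambda(x_i-1/2)$, and let $\Lambda\to\infty$. □

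### 5.6 Proof of proposition 3.6

For the first inequality, take $F_\tau$ from lemma 3.2. As noted in section 5.4, it is a quadratic polynomial in the inputs and in gates of depth at most $\ell-1$, plus at most $2s$ terms $\pm\mathrm{sp}(z)$. A product of two bits is a threshold function of them. Also

$$\mathrm{sp}(z)=z\,\mathbf 1[z\ge0]+\log(1+e^{-|z|}).$$

The first summand is a linear combination of $\mathbf 1[z\ge0]$ and of the functions $x_i\mathbf 1[z\ge0]$, which equal $\mathbf 1[z-K(1-x_i)\ge0]$ for large $K$. The second is bounded, and monotone on each half-line. It is therefore uniformly within $\varepsilon/(4s)$ of a step function of $z$ with $O(s/\varepsilon)$ steps. We obtain a linear combination of gates of depth at most $\ell$ that is uniformly within $\varepsilon/2$ of $F_\tau$, up to a constant. This changes the KL divergence by at most $\varepsilon$.

For the second inequality, we use the theorem of Goldmann et al. (1992): for fixed $\ell$, a threshold circuit of depth $\ell$ can be simulated by one of depth $\ell+1$ whose size and integer weights are polynomial in the original size. Simulate in this way every gate that occurs in $F$. Shift the form of each new gate so that it is nonnegative, and complete the gate to a ladder. The size remains polynomial and the depth is unchanged. Let $\Phi$ be the sum of the penalties (9), and apply lemma 3.3 with $\Psi=F-\Lambda\Phi$. The resulting DBNs have $\ell+2$ hidden layers, and $\pi(x(v))\to e^{F(v)}/Z$ as $\Lambda\to\infty$. □
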